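# Continuous selection of optimal policies in Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite Markov Decision processes with discounted cost, $K$ discounted constraints and a given initial distribution. We ask whether an exactly optimal stationary policy can be chosen so that its action probabilities, at all states, are continuous in the constraint levels. For rational data, this question is $\Pi_2^p$-complete when $K=1$, decidable when $K=2$, and undecidable when $K\ge3$. This holds for equality and for inequality constraints, and for every fixed rational discount factor. Undecidability persists with a fixed number of states and only two decision epochs. The difficulty comes from states which some policies visit and others avoid: without such states a continuous choice always exists.

**Index Terms**

Markov Decision Processes, Constrained MDP, Robustness, Continuous Selection, Undecidability.

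## I. Introduction

Consider a Markov Decision Process (MDP) in which one cost is minimized while several others are held at prescribed levels. In applications these levels move. A transmitter that minimizes delay, for example, may see its power budget drift during operation. One would like to follow the drift by adjusting the action probabilities gradually, and to remain optimal throughout.

Zadorojniy and Shwartz [1] call an optimal policy robust if a small change in the levels can be met, optimally, by a small change in the policy. They show that if the randomizations of an optimal policy are altered, the result is optimal for the levels it attains. That result starts from a change in the policy. We start from the levels, and ask whether one continuous family of optimal policies can serve all of them. We call such a family a *schedule*.

Optimal occupation measures can always be chosen continuously, since they solve a linear program. Policies are different. A state which is not visited at the current levels may be needed after a small change, and different changes may call for different actions there. We show that with one constraint these conflicts are local, and that deciding whether a schedule exists is $\Pi_2^p$-complete. With two constraints the obstruction can be global, but the question is decidable. With three constraints no algorithm decides it, even for models that have a schedule near each level.

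Sensitivity to the discount factor, the transitions and the costs is studied in [3]. Recent descriptions of the exact Pareto front assume a positive initial distribution [4] or a unichain average-cost model [5]. Continuity in the preference vector is shown in [6] for the policies of a regularized iteration. Continuous selections are known to fail in other convex problems [7]. We know of no earlier work on deciding whether a schedule exists.

Several of our tools are borrowed. The reduction from contractibility of loops follows an idea used in distributed computing by Gafni and Koutsoupias [8] and by Herlihy and Rajsbaum [9]. Clause and literal states are a familiar device for stationary policies; see, e.g., [10]. We also use the iterated tent map, as in [11], and the entropy-regularized Bellman equation [12].

Section II states the problem. Section III shows that schedules can be extended across any region where the optimal cost is affine. Section IV contains the main results, and Section V concludes.

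*Notation:* Inequalities between vectors are coordinatewise, $a^+=\max\{a,0\}$, and $co$ denotes the convex hull. The interior and the boundary $\partial G$ of a polytope $G$ are taken relative to its affine hull.

## II. The Constrained Problem

### A. The Model

The state space $X$ is finite, and each state has at most $|U|$ actions. Action $u$ at $x$ leads to $y$ with probability $P_{xy}(u)$, and incurs costs $c(x,u)\in\mathbb R$ and $d(x,u)\in\mathbb R^K$. The initial distribution is $\sigma$ and the discount factor is $0<\beta<1$. Policies are stationary and may randomize. The occupation measure and the costs of a policy $\pi$ are

$$f(\pi;x,u)\triangleq(1-\beta)\sum_{t\ge1}\beta^{t-1}P^\pi(X_t=x,U_t=u),\qquad C(\pi)\triangleq f(\pi)\cdot c,\qquad D(\pi)\triangleq f(\pi)\cdot d .$$

These are continuous rational functions of $\pi$. We say that $\pi$ *uses* $u$ at $x$ if $\pi(u|x)>0$, and that it *visits* $x$ if $\sum_uf(\pi;x,u)>0$.

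The following facts are standard [2]. For every $h:X\to\mathbb R$,

$$\sum_{x,u}f(\pi;x,u)\Big(h(x)-\beta\sum_yP_{xy}(u)h(y)\Big)=(1-\beta)\,\sigma\cdot h. \tag{1}$$

The occupation measures form a polytope whose vertices come from deterministic policies. A point $\rho$ of this polytope equals $f(\pi)$ for every $\pi$ that satisfies

$$\pi(u|x)=\rho(x,u)\Big/\sum_{u'}\rho(x,u') \tag{2}$$

wherever the denominator is positive.

### B. Robust policies and schedules

The constrained problem at level $V\in\mathbb R^K$ is

**COP:** minimize $C(\pi)$ subject to $D(\pi)=V$.

Let $F$ be the polytope of feasible levels, and $\mathrm{Opt}(V)$ the set of optimal policies. We use the distance of [1],

$$|\pi-\pi'|\triangleq\sum_{x,u}|\pi(u|x)-\pi'(u|x)|.$$

Let $V\in\Omega\subseteq F$. A policy $\pi\in\mathrm{Opt}(V)$ is *robust in $\Omega$* if $\mathrm{dist}(\pi,\mathrm{Opt}(V'))\to0$ as $V'\to V$ in $\Omega$. A *schedule on $\Omega$* is a continuous map $V\mapsto\pi_V\in\mathrm{Opt}(V)$ defined on $\Omega$. Its values are clearly robust in $\Omega$. When $\Omega$ is not mentioned, it is $F$.

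*Remark 1:* Duplicating actions gives all states the same action set. This does not affect the existence of robust policies or of schedules, since merging the copies and splitting evenly among them are continuous operations.

The next result locates the difficulty.

*Proposition 2:* Fix the transitions and $\sigma$. If each state with more than one action is visited either by all policies or by none, then a schedule exists for all costs. Otherwise there are costs, with $K=1$, for which some feasible level has no robust policy.

*Proof:* The solution set of a linear program is Lipschitz in the right-hand side [13]. Hence the optimal occupation measure of least Euclidean norm is continuous in $V$. In the first case (2) turns it into a schedule.

In the second case, let $y$ be a state with several actions that some policies visit and others avoid. At $y$ put $c=1$, with $d=1$ for one action $u$ and $d=-1$ for the rest. Let all other costs vanish. Then $C\ge|D|$, and mixing occupation measures shows that equality is attained at all levels near $0$. So optimal policies have $\pi(u|y)=1$ for small $V>0$, and $\pi(u|y)=0$ for small $V<0$. No policy is robust at $0$. ■

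## III. Constrained Optimization and Lagrange Multipliers

### A. Cells

For $\lambda\in\mathbb R^K$ let $L_\lambda\triangleq C+\lambda\cdot D$ and $g(\lambda)\triangleq\min_\pi L_\lambda(\pi)$. An action is *$\lambda$-conserving* at $x$ if it attains the minimum in the Bellman equation for the cost $c+\lambda\cdot d$. The following standard lemma is the Lagrangian form of [1, Theorem 8].

*Lemma 3:* A policy minimizes $L_\lambda$ if and only if it uses only $\lambda$-conserving actions at the states it visits. In particular, if $\pi$ is a minimizer, then so is every policy which, at the states it visits, uses only actions used by $\pi$.

*Proof:* Apply (1) with $h$ the solution of the Bellman equation. This expresses $L_\lambda(\pi)-g(\lambda)$ as the sum of the nonnegative Bellman gaps, weighted by $f(\pi)$. For the second statement, note that the new policy visits only states visited by $\pi$. ■

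The *cell* of $\lambda$ is

$$G_\lambda\triangleq\{D(\pi):\pi\text{ minimizes }L_\lambda\}.$$

The cells are the projections of the lower faces of the polytope of all pairs $(D(\pi),C(\pi))$. They therefore form a finite polyhedral subdivision of $F$. For $V\in G_\lambda$, the set $\mathrm{Opt}(V)$ consists of the minimizers of $L_\lambda$ with $D(\pi)=V$.

### B. Extension of schedules

We show that the interior of a cell never obstructs a schedule. We first treat feasibility alone.

*Lemma 4:* Let $O\subseteq\mathbb R^k$ be open. Let $M_V$, $V\in O$, be models with common states, actions, $\sigma$ and $\beta$, whose transitions and $\mathbb R^k$-valued costs $d$ are continuous in $V$. Suppose the feasible set of each $M_V$ contains a neighborhood of $V$ in $\mathbb R^k$. Then there is a continuous map $V\mapsto\tau_V$ with $D(\tau_V)=V$ in $M_V$.

*Proof:* Work in $M_V$. For $\theta\in\mathbb R^k$, let $h$ be the function for which

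$$\tau^\theta(u|x)\triangleq\exp\Big(\theta\cdot d(x,u)+\beta\sum_yP_{xy}(u)h(y)-h(x)\Big)$$

sums to one at each $x$. It is the fixed point of a $\beta$-contraction, so $h$ and $\tau^\theta$ are continuous in $(V,\theta)$. Put $\phi(\theta)=(1-\beta)\sigma\cdot h$. By (1), every policy $\mu$ satisfies

$$\sum_{x,u}f(\mu;x,u)\log\tau^\theta(u|x)=\theta\cdot D(\mu)-\phi(\theta). \tag{3}$$

Let $H(\mu)=-\sum_{x,u} f(\mu;x,u)\log\mu(u|x)\ge0$. Since relative entropy is nonnegative,

$$\phi(\theta)\ge\theta\cdot D(\mu)+H(\mu), \tag{4}$$

with equality exactly when $\mu=\tau^\theta$ at the states $\mu$ visits. Thus $\phi$ is convex, and its continuous subgradient $D(\tau^\theta)$ is its gradient. By (4) and the hypothesis, $\phi(\theta)-\theta\cdot V\to\infty$ as $|\theta|\to\infty$. So this function has a minimizer, and every minimizer satisfies $D(\tau^\theta)=V$.

Let $\theta$ and $\theta'$ be minimizers. Then $\phi(\theta')-\theta'\cdot V=H(\tau^\theta)$, so $\mu=\tau^\theta$ gives equality in (4) for $\theta'$. As $\tau^\theta$ uses all actions, $\tau^\theta=\tau^{\theta'}$ at every state that any policy visits. By (3), $(\theta-\theta')\cdot D(\mu)$ is the same for all $\mu$, and the hypothesis forces $\theta=\theta'$.

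Finally, the unique minimizer $\theta(V)$ of a jointly continuous function which is convex in $\theta$ depends continuously on $V$. Take $\tau_V=\tau^{\theta(V)}$. ■

*Theorem 5:* Let $G$ be a cell of positive dimension. A schedule on $\partial G$ extends to a schedule on $G$ if and only if each of its values is robust in $G$.

*Proof:* Necessity is clear. For sufficiency let $G=G_\lambda$, and write "conserving" for "$\lambda$-conserving". The set of policies is compact and convex, so by Tietze's theorem the schedule extends to a continuous policy-valued map $\hat\pi$ on $G$. We correct $\hat\pi$ in three steps.

*Step 1.* The function $e(V)=\mathrm{dist}(\hat\pi_V,\mathrm{Opt}(V))$ is bounded. By robustness and compactness, it tends to $0$ uniformly as $V$ approaches $\partial G$. Hence there is a continuous $\delta\ge2e$ on $G$ which vanishes exactly on $\partial G$. For every interior $V$, continuity of $\hat\pi$ and $\delta$ gives

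$$\mathrm{dist}(\hat\pi_V,\mathrm{Opt}(V'))<\delta(V)\quad\text{for all }V'\in G\text{ near }V. \tag{5}$$

Fix one conserving action at each state. Let $T_s$ move a fraction $s$ of the probability of every non-conserving action to the fixed action. This map does not increase distances, and by Lemma 3 it maps $\mathrm{Opt}(V')$ into itself for $V'\in G$. Put

$$\bar\pi_V=T_{s(V)}\hat\pi_V,\qquad s(V)=\min\{1,2|U|\delta(V)\}.$$

Then $\bar\pi$ is also a continuous extension satisfying (5). In addition, $\bar\pi_V$ uses only conserving actions whenever $\delta(V)\ge1/(2|U|)$.

*Step 2.* For interior $V$ we define an auxiliary model, omitting $V$ from the notation. Let $O_x$ be the set of policies that minimize $L_\lambda$ from the initial state $x$, and put $\zeta(x)=\mathrm{dist}(\bar\pi,O_x)$. Set $\omega(x,u)=0$ if $u$ is not conserving at $x$, and otherwise

$$\omega(x,u)=\min\Big\{1,\ \Big(2-\delta^{-1}\max_{y:P_{xy}(u)>0}\zeta(y)\Big)^+\Big\}.$$

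Let $\nu(u|x)=(\bar\pi(u|x)-2\delta)^+$ and $\kappa(x)=1-\sum_u\nu(u|x)$. Note that $0<\kappa(x)\le2|U|\delta$.

The vector $\nu(\cdot|x)+\omega(x,\cdot)$ is nonzero. Indeed, if $\delta<1/(2|U|)$ then $\nu(\cdot|x)\ne0$. Otherwise $\zeta\equiv0$, so $\omega=1$ at all conserving actions. Let $\mu(\cdot|x)$ be this vector normalized to sum to one.

In the model $M_V$, choosing $u$ at $x$ means drawing an original action from the distribution

$$\nu(\cdot|x)+\kappa(x)\big[\omega(x,u)\mathbf 1_u+(1-\omega(x,u))\mu(\cdot|x)\big], \tag{6}$$

where $\mathbf 1_u$ is the unit mass at $u$. These distributions are continuous in $V$. Each policy of $M_V$ induces, through (6), an original policy with the same costs. The induced policy and $\bar\pi$ both dominate $\nu$, so their distance is at most $4|X||U|\delta$.

*Step 3.* We claim that every induced policy minimizes $L_\lambda$. Call $x$ *safe* if $\zeta(x)<2\delta$. A minimizer of $L_\lambda$ belongs to $O_x$ for each $x$ it visits, so by (5) the support of $\sigma$ is safe.

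Let $x$ be safe, and choose $\pi\in O_x$ with $|\pi-\bar\pi|<2\delta$. An action with $\nu(u|x)>0$ is used by $\pi$. It is therefore conserving, and its successors $y$ are safe because $\pi\in O_y$. An action with $\omega(x,u)>0$ has both properties by definition. No other actions occur in (6), so the claim follows from Lemma 3.

Next let $V'\in G$ be near $V$, and use (5) to choose $\pi\in\mathrm{Opt}(V')$ with $|\pi-\bar\pi|<\delta$. Then $\pi\ge\nu$, and $\omega=1$ for every action that $\pi$ uses at a state it visits. So the policy $(\pi-\nu)/\kappa$ of $M_V$ induces $\pi$ at those states, and $V'$ is feasible in $M_V$.

We may now apply Lemma 4, in affine coordinates on the affine hull of $G$. The induced policies form a schedule on the interior of $G$. This schedule lies within $4|X||U|\delta(V)$ of $\bar\pi_V$, so it joins the boundary values continuously. ■

## IV. Robustness Analysis

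From now on the data are rational and written in binary. All lower bounds hold for every fixed rational $\beta$.

For the lower bounds we describe acyclic models with total costs, where "stop" means entering a cost-free absorbing state. To obtain a discounted model, insert cost-free states with one action, so that each non-absorbing state $x$ can be reached at only one time $t(x)$. Then multiply the costs at $x$ by $\beta^{1-t(x)}/(1-\beta)$. This takes polynomial time, and preserves the policies and their costs.

### A. One constraint

Here $F$ is an interval, and the one-dimensional cells correspond to the breakpoints of the concave piecewise affine function $g$. A *kink* is the common endpoint of two such cells. Kinks thus correspond to pairs of consecutive breakpoints.

*Lemma 6:* Let $K=1$.

(i) Each cell has a schedule. Hence every feasible level other than a kink has a robust policy.

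(ii) The kink between $G_\lambda$ and $G_{\lambda'}$ has a robust policy if and only if there are policies $\pi,\pi'$ such that
- $\pi$ minimizes $L_\lambda$ but not $L_{\lambda'}$,
- $\pi'$ minimizes $L_{\lambda'}$ but not $L_\lambda$,
- at every state some action is used by both.

*Proof:* (i) Interpolate linearly between optimal occupation measures at the two endpoints, and apply (2). At a state visited at only one endpoint, the quotient is constant on the open interval, so it extends to the closed one. At a state visited at neither, use a fixed action.

(ii) Let $V$ be the kink. Policies close enough to a given policy use all its actions. So if a robust policy exists, we may take nearby optimal policies for levels on the two sides of $V$.

Conversely, let $\tau$ choose a common action at each state. By Lemma 3 it minimizes both Lagrangians, so $\tau\in\mathrm{Opt}(V)$. For $0<s\le1$ the policy $(1-s)\tau+s\pi$ uses the same actions as $\pi$. It is therefore optimal at a level in $G_\lambda\setminus\{V\}$. By the intermediate value theorem, for each $s_0>0$ the levels with $0\le s\le s_0$ cover a neighborhood of $V$ in $G_\lambda$. The same holds for $\pi'$ and $G_{\lambda'}$, so $\tau$ is robust. ■

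*Theorem 7:* Let $K=1$.

(i) A schedule exists if and only if every feasible level has a robust policy.

(ii) Deciding whether a given level has a robust policy is NP-complete.

(iii) Deciding whether a schedule exists is $\Pi_2^p$-complete.

*Proof:* Necessity in (i) is clear. For sufficiency, choose a robust policy at every endpoint of a cell and apply Theorem 5.

Given $V$, linear programming finds the interval $\{\lambda:V\in G_\lambda\}$. The level is a kink exactly when this interval is bounded and has distinct endpoints $\lambda,\lambda'$. In that case we guess the actions used by $\pi$ and $\pi'$, and check Lemma 6(ii) by means of Lemma 3. So (ii) is in NP. Every kink is $D(\tau)$ for a deterministic $\tau$, and quantifying universally over $\tau$ puts (iii) in $\Pi_2^p$.

For hardness we reduce from the $\Pi_2^p$-complete problem [14] of deciding

$$\forall y_0,\dots,y_{m-1}\ \exists z_1,\dots,z_n:\ \Phi(y,z), \tag{7}$$

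where $\Phi$ is in conjunctive normal form. We may assume that each clause contains a $z$-literal: otherwise replace it by two copies, extended by $z_1$ and by $\neg z_1$.

*The counter.* Put $\xi_0=\lambda$, $\xi_{i+1}=2|\xi_i|-1$ and $\xi=\xi_m$. By induction, $[-1,1]$ splits into $2^m$ intervals. Inside each, $\xi_0,\dots,\xi_{m-1}$ have constant nonzero signs and $\xi$ runs affinely through $(-1,1)$. Each sign pattern occurs once, and we read it as the assignment in which $y_i$ is true when $\xi_i>0$. On each half-line outside $[-1,1]$ the signs are constant and $|\xi|>1$.

The counter has states $a_i,b_i$ for $0\le i\le m$. Costs not specified are zero.

- State $a_0$ stops with $d=1$, and $b_0$ stops.
- State $a_{i+1}$ has $c=-4^{-i-1}$, and moves to $a_i$ or $b_i$ with equal probabilities.
- State $b_{i+1}$ has two actions, leading to $a_i$ and to $b_i$.

Let $h$ denote the optimal total cost for $c+\lambda d$. Then

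$$h(a_{i+1})-h(b_{i+1})=\tfrac12|h(a_i)-h(b_i)|-4^{-i-1},$$

so that $h(a_i)-h(b_i)=4^{-i}\xi_i$. Let $\bar h(\lambda)$ be the average of $h$ over the counter states. It is affine wherever the sign pattern is constant.

Put $\varepsilon=4^{-m}/(8m+8)$. For coefficients $|\gamma_i|\le2$, an *exit with price* $\gamma+\sum_{i=0}^m\gamma_i\xi_i$ has $c=\varepsilon\gamma$, and moves to $a_i$ and to $b_i$ with the positive probabilities

$$\frac1{2m+2}+\varepsilon4^i\gamma_i\qquad\text{and}\qquad\frac1{2m+2}-\varepsilon4^i\gamma_i .$$

Its value is $\bar h$ plus $\varepsilon$ times its price. For $i<m$ we may use $|\xi_i|=(\xi_{i+1}+1)/2$ in prices.

*The formula.* The remaining states are as follows.

- Each literal $z_j$ or $\neg z_j$ has a state with two exits, priced $\xi$ and $-\xi$.
- Each variable $z_j$ has a state with two actions, leading to its two literal states.
- Each clause has a state with one action per literal. A $z$-literal leads to its literal state. The literal $y_i$ is an exit priced $-\xi+|\xi_i|-\xi_i$, and $\neg y_i$ is an exit priced $-\xi+|\xi_i|+\xi_i$.
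- The initial state has three actions. *Idle* is an exit priced $0$. *Check* exits at price $1-\xi$ with probability $1/2$, and otherwise moves to a uniformly chosen clause. *Assign* exits at price $1+\xi$ with probability $1/2$, and otherwise moves to a uniformly chosen variable.

The model has polynomial size, and every policy visits every counter state. Literal, variable and clause states all have value $\bar h-\varepsilon|\xi|$. Hence

$$g(\lambda)=\bar h(\lambda)+\tfrac\varepsilon2\min\{0,\,1-2|\xi|\}. \tag{8}$$

Idle is conserving exactly when $|\xi|\le1/2$, check when $\xi\ge1/2$, and assign when $\xi\le-1/2$. By (8), each assignment $y$ gives two consecutive breakpoints: $\lambda$, at which $\xi=1/2$, and $\lambda'$, at which $\xi=-1/2$. We claim that their kink has a robust policy if and only if $\Phi(y,\cdot)$ is satisfiable.

Let $\pi,\pi'$ be as in Lemma 6(ii). The counter has the same conserving actions at $\lambda$ and $\lambda'$, so a minimizer of either Lagrangian that only idles minimizes both. Hence $\pi$ uses check and $\pi'$ uses assign. At the literal states it visits, $\pi$ uses only the exit $-\xi$, while $\pi'$ uses only the exit $\xi$. So no literal state is visited by both.

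For each $j$, declare false one literal of $z_j$ that $\pi'$ visits. Then all literals visited by $\pi$ are true. At each clause $\pi$ uses a conserving action, which either leads to such a literal or is the exit of a true $y$-literal. Thus $\Phi(y,z)$ holds.

Conversely, suppose $\Phi(y,z)$ holds. Let both policies choose a true literal at each clause and the false literal at each variable. Let them use the exit $-\xi$ at true literal states, the exit $\xi$ at false ones, and the conserving actions in the counter. At the initial state let $\pi$ mix idle with check, and let $\pi'$ mix idle with assign. These policies satisfy Lemma 6(ii), which proves the claim.

*The other kinks.* Let $\lambda,\lambda'$ be any other pair of consecutive breakpoints. Between them either $\xi\ge1/2$ throughout or $\xi\le-1/2$ throughout. So each state outside the counter has an action which is conserving for both. The same holds in the counter, because a policy optimal at the kink minimizes both Lagrangians and visits all counter states.

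Let $\pi$ use all $\lambda$-conserving actions and let $\pi'$ use all $\lambda'$-conserving actions. If $\pi$ minimized $L_{\lambda'}$, Lemma 3 would give $G_\lambda\subseteq G_{\lambda'}$, which is false. The same argument applies to $\pi'$. By Lemma 6(ii), the kink has a robust policy.

By (i), a schedule exists exactly when (7) is true. This proves (iii). For $m=0$ the only kink is $V=1/2$, and the construction reduces satisfiability to (ii). ■

### B. Two constraints

We use the following facts from real algebraic geometry [15].

- The first-order theory of the reals is decidable and has effective quantifier elimination.
- A semialgebraic set has finitely many connected components. They are semialgebraic, path-connected and computable.
- A continuous semialgebraic map is a product projection, up to a semialgebraic homeomorphism, over each piece of some finite semialgebraic partition of its target (Hardt's theorem).
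- Every point in the closure of a semialgebraic set is the endpoint of a continuous semialgebraic curve that otherwise lies in the set (curve selection).

*Theorem 8:* For $K=2$ it is decidable whether a schedule exists.

*Proof:* Compute the cells by listing the deterministic policies. Let $\Sigma$ be the finite graph formed by the cells of dimension at most one. The set

$$\Gamma=\{(V,\pi):V\in\Sigma,\ \pi\in\mathrm{Opt}(V)\text{ is robust in }F\}$$

has a first-order definition, so it is semialgebraic and computable. By Theorem 5, a schedule exists if and only if the projection $\Gamma\to\Sigma$ has a continuous section.

By Hardt's theorem we can cut $\Sigma$ at finitely many points, including its vertices, so that over each remaining open segment $I$ the set $\Gamma_I$ is a product of $I$ with a fiber. The points and the homeomorphisms can be taken with real algebraic coefficients. They can therefore be found by enumerating candidates and verifying each one.

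We claim that a section exists if and only if we can choose $(p,\pi_p)\in\Gamma$ at each cut point $p$ so that the following holds: for every segment $I=(p,p')$, the two chosen points lie in the closure of one component of $\Gamma_I$. This condition is a first-order sentence, so the claim proves the theorem.

The condition is clearly necessary. Suppose it holds. Curve selection gives a curve from $(p,\pi_p)$ into the component. Its $V$-coordinate is semialgebraic and leaves $p$ at once, so it is strictly monotone near the start. The curve thus defines a section near $p$, and in the same way we get one near $p'$. The component is a product of $I$ with a path-connected set, so the two sections can be joined over the rest of $I$. ■

### C. Three constraints

The Novikov–Boone theorem on the word problem has the following topological form.

*Theorem 9 ([16]):* There is a finite simplicial complex $Y$ for which no algorithm decides whether a given closed edge path is contractible.

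*Theorem 10:* For each $K\ge3$ it is undecidable whether a schedule exists. This remains true for models with a certain fixed number of states, which stop after at most two steps, and in which every feasible level has a neighborhood in $F$ with a schedule.

*Proof:* It suffices to treat $K=3$, since we may add constraints with $d_k=0$. Let $Y$ be as in Theorem 9, with $n$ vertices. It is not a simplex, so every simplex of $Y$ omits a vertex. Let $v_1,\dots,v_r$ be a closed edge path, with indices modulo $r$. By repeating vertices we may assume $r\ge3$.

*The model.* Take a convex polygon $Z\subset\mathbb R^2$ with rational corners $w_1,\dots,w_r$, in cyclic order, and with $0$ in its interior. Let $e_j=[w_j,w_{j+1}]$, with midpoint $\bar w_j$. Identify $\mathbb R^2$ with the plane $V_3=0$, and put

$$T=(0,0,3),\qquad B=(0,0,-2),\qquad S_j=\big((\tfrac13+\eta)\bar w_j,\,2\big).$$

For $\eta=0$, the point $S_j$ is interior to the facet $co(e_j,T)$ of the bipyramid $co(Z,T,B)$. So for small $\eta>0$ the convex hull of $Z,T,B$ and the $S_j$ is the bipyramid with the tetrahedra $\Delta_j=co(e_j,T,S_j)$ attached, and each triangle $co(e_j,S_j)$ is a facet. Fix such a rational $\eta<2/3$, which can be found by trial. Triangulate this polytope by triangulating $Z$ with diagonals, taking the cones from $T$ and from $B$, and adding the $\Delta_j$.

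The states are an initial state, the vertices of $Y$ and an absorbing state. Each vertex has two actions $+$ and $-$, which stop with $d=(0,0,\pm1)$. The initial state has the following actions.

| Action | $d$ | Next state |
|---|---|---|
| corner $j$ | $(w_j,0)$ | stop |
| top $v$, for each vertex $v$ | $(0,0,2)$ | $v$ |
| side $j$ | $((\frac13+\eta)\bar w_j,\,1)$ | $v_j$ |
| bottom $A$, for each simplex $A$ | $(0,0,-1)$ | a uniformly chosen vertex outside $A$ |

Every action has cost $c=|d_3|$.

The total of $d$ along a trajectory is one of $w_j,T,S_j,B$, or else an interior point of the bipyramid. Each of $w_j,T,S_j,B$ is the level of a deterministic policy with $C=|D_3|$. So $F$ is the polytope described above.

Every policy has $C\ge|D_3|$. Each simplex of the triangulation lies on one side of the plane $V_3=0$, so mixing occupation measures attains equality at every level. Therefore:

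> A policy is optimal at its own level if and only if all nonzero values of $d_3$ that it incurs with positive probability have the same sign. (9)

We show that a schedule exists if and only if the path is contractible.

*From a schedule to a contraction.* Given a schedule, put $q_v(V)=\pi_V(+|v)$. We claim that for $V\in Z$:

(a) $q_v(V)=1$ for some $v$;

(b) the vertices with $q_v(V)>0$ lie in one simplex of $Y$;

(c) $q_{v_j}(V)=1$ if $V\in e_j$.

If $V_3>0$, some vertex is visited, and (9) gives (a). If $V_3<0$, some action bottom $A$ is used. By (9), $q_v=0$ for all $v\notin A$, which gives (b). Both conditions are closed, and every point of $Z$ is a limit of levels of both kinds. So both hold on $Z$.

If $V$ lies in the facet $co(e_j,S_j)$ and $V_3>0$, then the total $S_j$ must have positive probability. So $v_j$ is visited, and $q_{v_j}=1$ by (9). Passing to the limit gives (c).

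Now triangulate $Z$ so finely that each $q_v$ varies by less than $1$ on each triangle. By (a) and (c), we can label each vertex of this triangulation by some $v$ with $q_v=1$ there, using the label $v_j$ on $e_j\setminus\{w_{j+1}\}$. The labels of a triangle all have $q_v>0$ throughout it, so by (b) they span a simplex. The labels thus define a simplicial map from the disc $Z$ to $Y$ whose boundary traces the given path. The path is contractible.

*From a contraction to a schedule.* Map $\bar w_j$ to $v_j$, map $w_j$ to the midpoint of $v_{j-1}$ and $v_j$, and interpolate linearly along $\partial Z$. If the path is contractible, this extends to a continuous map $\psi:Z\to Y$. Extend $\psi$ to $F$ by vertical projection onto $Z$. Its barycentric coordinates $\psi_v$ satisfy

$$\psi_{v_j}\ge\tfrac12\quad\text{on }e_j. \tag{10}$$

Let $\theta=1/(3n)$, and consider the closed subsets of $F$

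$$E_v^+=\{\psi_v\ge2\theta\}\cup\bigcup_{j:\,v_j=v}\Delta_j,\qquad E_v^-=\{\psi_v\le\theta,\ V_3\le0\}.$$

They are disjoint by (10), since $\Delta_j$ meets $\{V_3\le0\}$ only in $e_j$. Choose a continuous $q_v:F\to[0,1]$ which equals $1$ on $E_v^+$ and $0$ on $E_v^-$. Set $\pi_V(+|v)=q_v(V)$.

Let $\alpha_p(V)$, for $p\in\{w_j,S_j,T,B\}$, be the barycentric coordinates of $V$ in the triangulation of $F$. At the initial state define $\pi_V$ as follows.

- Corner $j$ has probability $\alpha_{w_j}$, and side $j$ has probability $\alpha_{S_j}$.
- The probability $\alpha_T$ is divided among the actions top $v$ in proportion to $(\psi_v-2\theta)^+$.
- The probability $\alpha_B$ is divided among the actions bottom $A$ in proportion to $(\theta-\max_{v\notin A}\psi_v)^+$.

The top weights have a positive sum because some $\psi_v\ge1/n$. The bottom weights have a positive sum because $\psi(V)$ lies in some simplex. So $\pi_V$ is continuous in $V$.

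If $V_3>0$, no bottom action is used, and $V\in E_v^+$ for each visited vertex $v$. If $V_3<0$, only corner and bottom actions are used, and $V\in E_v^-$ for each visited vertex $v$. If $V_3=0$, only corner actions are used. In every case $D(\pi_V)=\sum_p\alpha_p(V)\,p=V$, and $\pi_V$ is optimal by (9). This is a schedule, and undecidability follows from Theorem 9.

*Local schedules.* Let the path be arbitrary, and let $V^0\in F$. The level $V^0$ lies on at most two of the $e_j$, and these are consecutive. So some constant map $\psi$ satisfies (10) for these $j$. On a closed neighborhood of $V^0$ that misses the other $e_j$, the sets $E_v^+$ and $E_v^-$ are disjoint. The construction above then gives a schedule on that neighborhood. ■

Even when a schedule exists, there is no computable bound on how fast it must move.

*Corollary 11:* No algorithm assigns to each model with $K=3$ a rational $\delta>0$ with the following property: if a schedule exists, then some schedule satisfies $|\pi_V-\pi_{V'}|<1$ whenever $|V-V'|\le\delta$.

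*Proof:* Given such a $\delta$ for the model of Theorem 10, triangulate $Z$ with mesh at most $\delta$. By the proof of that theorem, the path is contractible exactly when this triangulation has a labelling, with the prescribed boundary labels, in which the labels of each triangle span a simplex. There are finitely many labellings to test, contradicting Theorem 9. ■

*Remark 12:* Theorem 7(i) already fails for $K=2$. Carry out the construction one dimension lower, with $Z=[-1,1]$, with $e_1,e_2$ its endpoints, and with $Y$ consisting of two isolated vertices $v_1,v_2$. Local schedules exist as before. For a schedule on $F$, (a) and (b) would confine $(q_{v_1},q_{v_2})$ to the values $(1,0)$ and $(0,1)$ on $Z$. By (c) both values would occur, which contradicts continuity.

### D. Inequality constraints

Consider now

**COPi:** minimize $C(\pi)$ subject to $D(\pi)\le V$.

A schedule for COPi is a continuous choice of optimal policy on its feasible set $F+\mathbb R_+^K$.

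*Theorem 13:* The existence of a schedule for COPi is $\Pi_2^p$-complete for $K=1$, decidable for $K=2$, and undecidable for $K\ge3$.

*Proof:* Let $\Omega$ be the union of the cells $G_\lambda$ with all $\lambda_k>0$. We claim that COPi has a schedule if and only if COP has a schedule on $\Omega$.

Let $V$ lie in such a cell. If $D(\pi)\le V$, then

$$C(\pi)\ge g(\lambda)-\lambda\cdot D(\pi)\ge g(\lambda)-\lambda\cdot V,$$

with equality throughout exactly for $\pi\in\mathrm{Opt}(V)$. So the two problems have the same optimal policies on $\Omega$. This gives one implication.

For the other, minimize $\sum_kD_k$ over the occupation measures which are optimal for COPi at $V$. As in Proposition 2, a solution can be chosen continuously in $V$. Let $V'(V)$ be its level. The solution is Pareto efficient for $(C,D)$, and an efficient point of a polytope minimizes some combination with strictly positive weights [17]. Hence $V'(V)\in\Omega$. Composing $V'$ with a schedule on $\Omega$ gives a schedule for COPi, and the claim is proved.

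The upper bounds now follow as before, with $\Omega$ in place of $F$. For $K=1$ we examine only the kinks whose two multipliers are positive. For $K=2$ we use the cells contained in $\Omega$, and robustness in $\Omega$.

For the lower bounds, note that in both constructions $F$ is covered by cells with all $|\lambda_k|\le1$. In Theorem 7 the breakpoints lie in $[-1,1]$, and in Theorem 10 the optimal cost is $|V_3|$. Replace $c$ by $c-2\sum_kd_k$. This leaves each $\mathrm{Opt}(V)$ unchanged and adds $2$ to every coordinate of every multiplier, so that $\Omega=F$. ■

## V. Conclusions

We studied when an optimal stationary policy can follow the constraint levels continuously. The obstructions lie on the boundaries of the regions where the optimal cost is affine. With one constraint these boundaries are points, which can be examined separately. With two they form a graph. With three they can contain a disc, and the problem then includes the word problem for groups. The exact complexity for two constraints remains open.

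## References

[1] A. Zadorojniy and A. Shwartz, Robustness of policies in constrained Markov decision processes, *IEEE Trans. Automatic Control* 51, pp. 635–638, 2006.

[2] E. Altman, *Constrained Markov Decision Processes*, Chapman & Hall/CRC, 1999.

[3] E. Altman and A. Shwartz, Sensitivity of constrained Markov decision processes, *Ann. Operations Research* 32, pp. 1–22, 1991.

[4] Y. Li, P. Ju and N. B. Shroff, How to find the exact Pareto front for multi-objective MDPs?, arXiv:2410.15557, 2024.

[5] J. Luo and N. Pappas, Computing the exact Pareto front in average-cost multi-objective Markov decision processes, arXiv:2604.02196, 2026.

[6] A. Kubo, K. Nakanishi and S. Ishii, A single deep preference-conditioned policy for learning Pareto coverage sets, arXiv:2605.08946, 2026.

[7] M. Baes and C. Munari, A continuous selection for optimal portfolios under convex risk measures does not always exist, arXiv:1711.00370, 2017.

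[8] E. Gafni and E. Koutsoupias, Three-processor tasks are undecidable, *SIAM J. Computing* 28, pp. 970–983, 1999.

[9] M. Herlihy and S. Rajsbaum, The decidability of distributed decision tasks, *Proc. 29th ACM Symp. Theory of Computing*, 1997.

[10] J. Gan and D. Mandal, Subprocess-constrained Markov decision processes, arXiv:2611.21471, 2026.

[11] M. Telgarsky, Benefits of depth in neural networks, *Proc. Conf. Learning Theory*, 2016.

[12] M. Geist, B. Scherrer and O. Pietquin, A theory of regularized Markov decision processes, *Proc. Int. Conf. Machine Learning*, 2019.

[13] O. L. Mangasarian and T.-H. Shiau, Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems, *SIAM J. Control and Optimization* 25, pp. 583–595, 1987.

[14] C. Wrathall, Complete sets and the polynomial-time hierarchy, *Theoretical Computer Science* 3, pp. 23–33, 1976.

[15] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

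[16] J. Stillwell, *Classical Topology and Combinatorial Group Theory*, 2nd ed., Springer, 1993.

[17] H. Isermann, Proper efficiency and the linear vector maximum problem, *Operations Research* 22, pp. 189–191, 1974.
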